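\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathsf W}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Dimension Dependence of Gauge, Euclidean and Bregman Penalties for Log-Concave Sampling under Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

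\begin{abstract}
We study the error made when a log-concave distribution on a convex body in $\R^p$ is replaced by a penalized surrogate, the first step of many constrained Langevin algorithms. Yu, Zhang and Yu bound this error by a single expression for Euclidean, Bregman and gauge projections, with a constant exponential in $p$. We determine its true order and find that it depends on the projection. For a bounded ratio of radii, a potential of bounded slope and a small penalty parameter $\lambda$, the gauge penalty has error of order $\lambda+p\lambda^2$ in every Wasserstein-$q$ distance. No penalty of the same stiffness does better on any body. The worst-case error of the Euclidean penalty is larger by a factor of exact order $\sqrt{p\chi}$, where $\chi\in[1,p]$ measures boundary curvature. This factor is $\sqrt p$ for bounded curvature and $p$ for arbitrary convex bodies. Finally, we construct a body of bounded curvature on which every Bregman penalty, even one tailored to the body, loses a factor $\sqrt p$ as $\lambda\to0$.
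\end{abstract}

\section{Introduction}

Many statistical models restrict their parameter to a convex body $\K\subset\R^p$. Inference in such a model calls for samples from a density
\[
\nu(x)\propto e^{-f(x)}\mathbf 1_{\K}(x).
\]
Discretized Langevin diffusions, including the randomized midpoint method \cite{SL19,YKD24}, need a smooth potential on the whole space. A standard remedy \cite{BDMP17,GHZ24} is to choose a penalty $d\geqslant0$ that vanishes on $\K$ and to run the sampler on the surrogate
\begin{equation}\label{eq:surrogate}
\nu^\lambda(x)\propto\exp\Big(-f(x)-\frac{d(x)}{2\lambda^2}\Big).
\end{equation}
The law $\nu_n$ of the $n$-th iterate then satisfies
\begin{equation}\label{eq:decomp}
\W_q(\nu_n,\nu)\leqslant\underbrace{\W_q(\nu_n,\nu^\lambda)}_{\text{sampling error}}+\underbrace{\W_q(\nu^\lambda,\nu)}_{\text{approximation error}}.
\end{equation}
The second term dictates how large the \emph{stiffness} $\lambda^{-2}$ must be, and the stiffness governs the cost of reducing the first.

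Yu, Zhang and Yu \cite{YZY} build $d$ from a Euclidean, Bregman or gauge projection and analyze all three at once. They prove
\begin{equation}\label{eq:source}
\W_q(\nu^\lambda,\nu)\leqslant C(p,q)\,\lambda^{\min\{1,\,1/p+1/q\}},
\end{equation}
with an extra logarithm when $1/p+1/q=1$. The constant $C(p,q)$ grows exponentially in $p$. Under a non-degeneracy condition, they also give a lower bound of order $\lambda$ in fixed dimension. These results leave open how far \eqref{eq:source} can be improved, and whether any of the three projections is more accurate than the others.

We answer both questions for convex $f$. The results are the following.
\begin{itemize}
\item In Section~\ref{sec:upper}, we show that the gauge penalty has error $O(\lambda+p\lambda^2)$ for every $q$. For the Euclidean penalty we prove the same bound multiplied by $\sqrt{p\chi}$, where $\chi\leqslant p$ is a curvature parameter.
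\item In Section~\ref{sec:all}, we prove a lower bound $\Omega(\lambda+p\lambda^2)$ for every body and every penalty of the given stiffness. Hence the gauge penalty is optimal on each body with a bounded ratio of radii.
\item In Section~\ref{sec:euclid}, we construct bodies that attain the factor $\sqrt{p\chi}$, for every $\chi\in[1,p]$.
\item In Section~\ref{sec:bregman}, we show that no choice of the Bregman matrix removes the factor $\sqrt p$.
\item In Section~\ref{sec:algo}, we derive the exact order of the stiffness needed for a given accuracy. At fixed accuracy it is $p$ for the gauge penalty and ranges from $p^{3/2}$ to $p^2$ for the Euclidean one.
\end{itemize}
Table~\ref{tab} places these bounds next to the earlier ones.

\subsection{Related Works}

Brosse, Durmus, Moulines and Pereyra \cite{BDMP17} analyzed the Euclidean penalty in total variation and in $\W_1$. G\"urb\"uzbalaban, Hu and Zhu \cite{GHZ24} gave $\W_2$ bounds and treated kinetic dynamics. Seo, Choi and Kim \cite{SCK26} recently obtained a $\W_2$ bound that is linear in $\lambda$, in our parametrization, for bodies with $C^2$ boundary. Gauge projections were used in online optimization because they are cheap to compute \cite{Mha22}, and \cite{YZY} brought them into the penalized framework. We know of no earlier result that separates these penalties by accuracy, or that identifies the sharp power of $p$ in their Wasserstein error.

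Our upper bounds use the comparison between Wasserstein distances and negative Sobolev norms due to Peyre \cite{Pey18} and Ledoux \cite{Led17}. The concentration estimate behind the factor $\sqrt{p\chi}$ is a weighted relative of the concentration of intrinsic volumes \cite{LMNPT20,AMM22}.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball of the space at hand, and $\W_q$, $1\leqslant q<\infty$, for the Wasserstein distance. The Minkowski functional of $\K$ is $g(x)=\inf\{u>0:x\in u\K\}$. A function is $M$-smooth if its gradient is $M$-Lipschitz. The letters $c,C$ denote positive universal constants, and $C_q$ depends only on $q$. Their values may change from line to line.

\begin{table}[h]
\centering
\caption{Approximation error for $r=1$, $R$ a large constant, $GR\leqslant1$, large $p$ and small $\lambda$. Our bounds are truncated at $1$. The two Euclidean $\Theta$-bounds are worst cases over the indicated class.}\label{tab}
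\smallskip
\begin{tabular}{lllll}
\toprule
Result & Penalty & Bodies & Metric & Error\\
\midrule
\cite{YZY} & all three & all & $\W_2$ & $e^{O(p)}\lambda^{1/2+1/p}$\\
\cite{BDMP17} & Euclidean & all & $\W_1$ & $O(p\lambda)$\\
\midrule
Theorem~\ref{thm:all} & any & each body & $\W_q$ & $\Omega(\lambda+p\lambda^2)$\\
Theorems~\ref{thm:upper}, \ref{thm:all} & gauge & each body & $\W_q$ & $\Theta(\lambda+p\lambda^2)$\\
Theorems~\ref{thm:upper}, \ref{thm:euclid} & Euclidean & curvature $\leqslant\chi$ & $\W_q$ & $\Theta(\sqrt{p\chi}\,(\lambda+p\lambda^2))$\\
Theorems~\ref{thm:upper}, \ref{thm:euclid} & Euclidean & all & $\W_q$ & $\Theta(p\lambda)$\\
Theorem~\ref{thm:bregman} & every Bregman & one with $\chi=1$ & $\W_q$ & $\Omega(\sqrt p\,\lambda)$ as $\lambda\to0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}

We first fix the setting and then state the upper and lower bounds. All proofs are in the appendices.

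\subsection{Penalties for the Target Density}

\begin{assumption}\label{asm:K}
The set $\K$ is compact and convex, and $r\B\subset\K\subset R\B$ with $r>0$. Moreover, $\K=\K_\circ+\rho\B$ for a compact convex set $\K_\circ$ and some $\rho\in[0,r]$. We put $\chi=\min\{r/\rho,\,p\}$.
\end{assumption}

The second condition says that a ball of radius $\rho$ rolls freely inside $\K$. For a $C^2$ boundary, it means that all principal curvatures are at most $1/\rho$. Every convex body satisfies it with $\rho=0$ and $\chi=p$.

\begin{assumption}\label{asm:f}
The function $f:\R^p\to\R$ is convex, and it is $G$-Lipschitz on $2R\B$.
\end{assumption}

We consider the two families of penalties from \cite{YZY}.

\begin{example}[Metric-based penalties]
For a positive definite matrix $Q$, the Bregman penalty is $d_Q(x)=\min_{z\in\K}(x-z)^\top Q(x-z)$. The choice $Q=\mathbf I_p$ gives the Euclidean penalty $d_{\mathsf E}=\dist(\cdot,\K)^2$.
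\end{example}

\begin{example}[Scaling-based penalty]
The gauge penalty is $d_{\mathsf G}(x)=r^2(g(x)-1)_+^2$.
\end{example}

We write $\nu^\lambda_Q$, $\nu^\lambda_{\mathsf E}$ and $\nu^\lambda_{\mathsf G}$ for the surrogates. Multiplying a penalty by a constant only changes $\lambda$, so a comparison needs a normalization. We call a penalty \emph{normalized} if it is nonnegative and locally Lipschitz, vanishes on $\K$, makes \eqref{eq:surrogate} integrable, and satisfies
\begin{equation}\label{eq:norm}
|\nabla d|\leqslant2\dist(\cdot,\K)\quad\text{almost everywhere.}
\end{equation}
Condition \eqref{eq:norm} holds whenever $d/2$ is $1$-smooth, and in particular for $d_Q$ with $Q\preccurlyeq\mathbf I_p$. It holds for $d_{\mathsf G}$ because $g$ is $1/r$-Lipschitz. This is the reason for the factor $r^2$, which \cite{YZY} omits.

\subsection{Upper Bounds on the Approximation Error}\label{sec:upper}

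The bounds are expressed through the length
\[
\Delta=\lambda+\frac{(p+GR)\lambda^2}{r}.
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asm:K} and~\ref{asm:f}, for all $q\geqslant1$ and $\lambda>0$,
\[
\W_q(\nu,\nu^\lambda_{\mathsf G})\leqslant C_q\,(1+GR)\,\frac Rr\,\Delta,
\qquad
\W_q(\nu,\nu^\lambda_{\mathsf E})\leqslant C_q\,\big(\sqrt{p\chi}+GR\big)\,\frac Rr\,\Delta.
\]
\end{theorem}

Each surrogate is a mixture of the restrictions of $e^{-f}$ to enlargements of $\K$. For the gauge penalty the enlargements are dilates, which multiply the volume in every direction by the same factor. For the Euclidean penalty they are the parallel bodies $\K+t\B$. These give more volume to some parts of $\K$ than to others, and the excess may have to travel across the whole body.

Langevin algorithms also require a smooth penalty. The gauge penalty is smooth when the curvature is bounded, and a modification away from $\K$ removes the curvature from its smoothness constant.

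\begin{proposition}\label{prop:smooth}
Let Assumptions~\ref{asm:K} and~\ref{asm:f} hold with $\rho>0$.\\
\textbf{(a)} The function $d_{\mathsf G}/2$ is convex and $3R^2/(r\rho)$-smooth.\\
\textbf{(b)} There is a convex penalty $\tilde d$ such that $\tilde d/2$ is $3R^2/r^2$-smooth and its surrogate satisfies $\limsup_{\lambda\to0}\W_q(\nu,\tilde\nu^\lambda)/\lambda\leqslant C_q(1+GR)R/r$.
\end{proposition}

\subsection{A Lower Bound for Every Penalty}\label{sec:all}

We state all lower bounds for $\W_1$, so they hold for every $\W_q$.

\begin{theorem}\label{thm:all}
Let Assumptions~\ref{asm:K} and~\ref{asm:f} hold with $p\geqslant6$ and $GR\leqslant1$. For every normalized penalty and every $\lambda>0$,
\[
\W_1(\nu,\nu^\lambda)\geqslant c\,r\min\Big\{1,\ \frac\lambda R+\frac{p\lambda^2}{R^2}\Big\}.
\]
\end{theorem}

The penalty may be non-convex and may depend on $\K$, $f$ and $\lambda$. When $R/r$ is bounded and $\lambda\leqslant r/\sqrt p$, this matches the gauge bound of Theorem~\ref{thm:upper} on every body.

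\subsection{A Matching Lower Bound for the Euclidean Projection}\label{sec:euclid}

On a ball centered at the origin, the Euclidean and gauge penalties agree up to a constant factor. The next theorem shows that the ball is far from the worst case.

\begin{theorem}\label{thm:euclid}
There are universal constants $C_0,p_0,c>0$ with the following property. Let $p\geqslant p_0$, $R\geqslant C_0r$ and $\chi\in[1,p]$. Then there is a body $\K$ satisfying Assumption~\ref{asm:K} with $\rho=r/\chi$ such that
\[
\W_1(\nu,\nu^\lambda_{\mathsf E})\geqslant c\min\Big\{R,\ \sqrt{p\chi}\,\frac Rr\,\Delta\Big\}
\]
for every $f$ satisfying Assumption~\ref{asm:f} with $GR\leqslant1$ and every $\lambda\leqslant cr/\sqrt p$.
\end{theorem}

Thus the Euclidean bound of Theorem~\ref{thm:upper} is sharp simultaneously in $p$, $\chi$, $R/r$ and $\lambda$, until the error reaches the size of the body.

The body is a tube whose cross-sections are rounded copies of
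\[
\{(y',y'')\in\R^k\times\R^{p-1-k}:\ |y'|+|y''|\leqslant1\},\qquad k\asymp p/\chi.
\]
Along the tube the rounding increases slightly and the section shrinks, so that its volume stays almost constant. Its ratio of surface area to volume, however, changes by about $p/\sqrt k\asymp\sqrt{p\chi}$. Thickening the tube therefore shifts mass towards the end with the sharper sections.

\subsection{A Lower Bound for All Bregman Projections}\label{sec:bregman}

If $\K$ is an ellipsoid centered at the origin, a suitable $Q$ turns $d_Q$ into the gauge penalty. One might hope that a well-chosen $Q$ has a similar effect on every body of bounded curvature. This is false.

\begin{theorem}\label{thm:bregman}
There are universal constants $r,R,p_0,c>0$ with the following property. For every $p\geqslant p_0$ there is a body $\K$ satisfying Assumption~\ref{asm:K} with $\chi=1$ such that
\[
\liminf_{\lambda\to0}\frac{\W_1(\nu,\nu^\lambda_Q)}{\lambda}\geqslant c\sqrt{\tr Q^{-1}}
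\]
for every positive definite $Q$ and every $f$ satisfying Assumption~\ref{asm:f} with $GR\leqslant1$. For $Q\preccurlyeq\mathbf I_p$, the right-hand side is at least $c\sqrt p$.
\end{theorem}

The matrix is chosen after the body and may have any condition number. By Theorem~\ref{thm:upper}, the choice $Q=\mathbf I_p$ attains the order $\sqrt p$.

\subsection{Consequences for Constrained Langevin Monte Carlo}\label{sec:algo}

In this subsection, fix $q$, $r=1$, a constant $R\geqslant C_0$ and the strongly convex potential $f(x)=|x|^2/(4R^2)$. Implied constants may depend on $q$ and $R$. For $\chi\in[1,p]$, let $\Lambda_{\mathsf G}(\varepsilon)$ and $\Lambda_{\mathsf E}(\varepsilon)$ be the infima of the stiffnesses $\lambda^{-2}$ for which the respective penalty gives $\W_q(\nu,\nu^\lambda)\leqslant\varepsilon$ on all bodies with $\rho=1/\chi$.

\begin{corollary}\label{cor}
Let $p\geqslant p_0$, and let $\varepsilon$ be below a small constant.\\
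\textbf{(a)} We have
\[
\Lambda_{\mathsf G}(\varepsilon)\asymp\frac1{\varepsilon^2}+\frac p\varepsilon,
\qquad
\Lambda_{\mathsf E}(\varepsilon)\asymp\frac{p\chi}{\varepsilon^2}+\frac{p^{3/2}\chi^{1/2}}{\varepsilon}.
\]
\textbf{(b)} For bounded $\chi$, the kinetic randomized midpoint algorithm CRKLMC of \cite{YZY} with the gauge penalty reaches $\W_2(\nu_n,\nu)\leqslant\varepsilon$ after $n=\widetilde O(p^{1/3}\varepsilon^{-8/3}+p^{4/3}\varepsilon^{-5/3})$ iterations.
\end{corollary}

All four convergence theorems of \cite{YZY} require a step size $h\leqslant\lambda^2$ when the penalty is Euclidean, and their bounds contract only when $nh\gtrsim1$. At fixed accuracy, they can therefore never certify fewer than order $p^{3/2}$ iterations for this penalty on bodies of bounded curvature, or order $p^2$ on general bodies. This holds however \eqref{eq:source} is sharpened. With the gauge penalty and bounded curvature, $\widetilde O(p^{4/3})$ iterations suffice.

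\section{Relation to \cite{YZY}, \cite{BDMP17} and \cite{SCK26}}

\subsection{Comparison with \cite{YZY}}

For convex $f$, Theorem~\ref{thm:upper} removes from \eqref{eq:source} both the exponential constant and the transition at $1/p+1/q=1$. Its first step borrows from \cite{YZY} the idea of transporting mass along rays. Their proof routes the imbalance between rays through a neighborhood of the origin, which produces the exponent $1/p+1/q$. We move it through the whole body.

Theorem~\ref{thm:all} is a non-asymptotic counterpart of their lower bound that needs no non-degeneracy condition. Corollary~\ref{cor} lowers their $\W_2$ exponent for CRKLMC from about $5$ to $8/3$. Their bound \eqref{eq:source} also covers non-convex $f$, which Theorem~\ref{thm:upper} does not. Our examples limit any improvement in that larger class as well.

\subsection{Comparison with \cite{BDMP17} and \cite{SCK26}}

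Both works treat the Euclidean penalty. For bounded $GR$, the case $q=1$, $\chi=p$ of our Euclidean upper bound is essentially Proposition~5 of \cite{BDMP17}. Theorem~\ref{thm:euclid} shows that its factor $p$ is necessary, and Theorem~\ref{thm:upper} shows by how much a curvature bound reduces it.

The linear $\W_2$ rate in \cite{SCK26} is also proved through a negative Sobolev norm. That argument uses a trace inequality whose constant depends on the domain. We use a concentration estimate for Jacobians instead, which gives the sharp dependence on $p$ and $\chi$ for all $q$.

\section{Discussion}

The gauge projection is usually recommended for its low cost. Our results show that, on well-rounded bodies in high dimension, it also has the smallest approximation error up to a constant.

Our lower bounds concern the second term of \eqref{eq:decomp}. They do not restrict methods that correct the surrogate afterwards, and they do not exclude cancellation between the two terms. Theorem~\ref{thm:bregman} and Proposition~\ref{prop:smooth}(b) are asymptotic in $\lambda$. It remains open how small the non-asymptotic error of a smooth convex penalty can be on a general convex body, where the gauge penalty itself is not smooth.

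\begin{thebibliography}{LMNPT20}
\bibitem[AMM22]{AMM22} H.~Aravinda, A.~Marsiglietti and J.~Melbourne. Concentration inequalities for ultra log-concave distributions. \emph{Studia Mathematica}, 265, 2022.
\bibitem[BDMP17]{BDMP17} N.~Brosse, A.~Durmus, \'E.~Moulines and M.~Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. \emph{COLT}, 2017.
\bibitem[GHZ24]{GHZ24} M.~G\"urb\"uzbalaban, Y.~Hu and L.~Zhu. Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling. \emph{JMLR}, 25, 2024.
\bibitem[Led17]{Led17} M.~Ledoux. On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI}, 457, 2017.
\bibitem[LMNPT20]{LMNPT20} M.~Lotz, M.~McCoy, I.~Nourdin, G.~Peccati and J.~Tropp. Concentration of the intrinsic volumes of a convex body. \emph{Geometric Aspects of Functional Analysis}, Springer, 2020.
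\bibitem[LS93]{LS93} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures \& Algorithms}, 4, 1993.
\bibitem[Mha22]{Mha22} Z.~Mhammedi. Efficient projection-free online convex optimization with membership oracle. \emph{COLT}, 2022.
\bibitem[Pey18]{Pey18} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: COCV}, 24, 2018.
\bibitem[Sch14]{Sch14} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\bibitem[SCK26]{SCK26} G.~Seo, B.~Choi and Y.~Kim. Moreau--Yosida penalization of McKean--Vlasov dynamics: full-flux limits and boundary reaction measures. arXiv:2610.25025, 2026.
\bibitem[SL19]{SL19} R.~Shen and Y.~T.~Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
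\bibitem[YKD24]{YKD24} L.~Yu, A.~Karagulyan and A.~Dalalyan. Langevin Monte Carlo for strongly log-concave distributions: randomized midpoint revisited. \emph{ICLR}, 2024.
\bibitem[YZY24]{YZY} Y.~Yu, S.~Zhang and L.~Yu. Randomized midpoint method for log-concave sampling under constraints. arXiv:2405.15379, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:upper}}

\noindent\textbf{Additional Notation.}
We normalize $f(0)=0$. For $t\geqslant0$, let $\K_t=\{d\leqslant t^2\}$. This set equals $(1+t/r)\K$ for the gauge penalty, $\K+t\B$ for the Euclidean penalty, and $\K+tQ^{-1/2}\B$ for the Bregman penalty. Put $Z(t)=\int_{\K_t}e^{-f}$, and let $\nu_t$ have density $e^{-f}\mathbf 1_{\K_t}/Z(t)$. Since
\[
e^{-d(x)/(2\lambda^2)}=\int_0^\infty\mathbf 1_{\K_t}(x)\,\frac t{\lambda^2}\,e^{-t^2/(2\lambda^2)}\dd t,
\]
the surrogate is a mixture:
\begin{equation}\label{eq:mix}
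\nu^\lambda=\E[\nu_\tau],\qquad\text{where $\tau>0$ has density proportional to }t\,Z(t)\,e^{-t^2/(2\lambda^2)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

We bound $\W_q(\nu_t,\nu)$ by a multiple of $t$ and then average over $\tau$. The two lemmas below are proved in Section~\ref{app:aux}.

\begin{lemma}\label{lem:tau}
For the gauge and Euclidean penalties, $\log Z$ is concave and its right derivative lies in $[0,(p+GR)/r]$. Moreover, $(\E\tau^q)^{1/q}\leqslant C_q\Delta$.
\end{lemma}

\begin{lemma}\label{lem:weight}
If $q\geqslant2$ and $u\nu$ is a probability measure, then $\W_q(u\nu,\nu)\leqslant2qR\,\|u-1\|_{L^q(\nu)}$.
\end{lemma}

We may assume $q\geqslant2$. By \eqref{eq:mix}, $\W_q^q(\nu^\lambda,\nu)\leqslant\E\,\W_q^q(\nu_\tau,\nu)$. In view of Lemma~\ref{lem:tau}, it suffices to prove
\begin{equation}\label{eq:speed}
\W_q(\nu_t,\nu)\leqslant C_q\,S\,Rt/r\qquad(t>0),
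\end{equation}
with $S\lesssim1+GR$ for the gauge penalty and $S\lesssim\sqrt{p\chi}+GR$ for the Euclidean one.

\medskip\noindent\textbf{Step 1. Radial transport.}
In both cases $\K\subset\K_t\subset(1+t/r)\K$. Hence there is a function $\beta$ with values in $[1,1+t/r]$, constant on rays, such that $x\mapsto\beta(x)x$ maps $\K$ onto $\K_t$. In polar coordinates, $\nu_t$ is the image of $u\nu$ under this map, where
\[
\log u(x)=p\log\beta(x)+f(x)-f(\beta(x)x)+\text{const}.
\]
Put $S=1+2GR$ for the gauge penalty, for which $\beta$ is constant. Put $S=p+2GR$ for the Euclidean penalty.

If $t\leqslant r/S$, the oscillation of $\log u$ is at most $St/r\leqslant1$, so $|u-1|\leqslant2St/r$. The map moves points by at most $Rt/r$, and Lemma~\ref{lem:weight} gives \eqref{eq:speed}. If $t>r/S$, then $\W_q(\nu_t,\nu)\leqslant R(2+t/r)\leqslant3SRt/r$. This settles the gauge penalty, and the Euclidean penalty when $\chi=p$.

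\medskip\noindent\textbf{Step 2. Concentration of a Jacobian.}
Now consider the Euclidean penalty with $\chi=r/\rho<p$. Let $P$ be the Euclidean projection onto $\K_\circ$. For $\theta>-1$, set $T_\theta(x)=x+\theta(x-Px)$. Since $P\circ T_\theta=P$, the map $T_\theta$ is a bi-Lipschitz bijection from $\K$ onto $\K_\circ+(1+\theta)\rho\B$. It moves points of $\K$ by at most $|\theta|\rho$.

The map $x-Px$ is $1$-Lipschitz and is the gradient of a convex function. Almost everywhere, its derivative is therefore symmetric with eigenvalues $e_1,\dots,e_p\in[0,1]$. With $E=\sum_ie_i$, the Jacobian $J_\theta=\prod_i(1+\theta e_i)$ of $T_\theta$ satisfies
\begin{equation}\label{eq:jac}
(1+\theta)^E\leqslant J_\theta\leqslant e^{\theta E}.
\end{equation}

Extend $Z$ to $t>-\rho$ by integrating over $\K_\circ+(\rho+t)\B$. The extension is log-concave by Pr\'ekopa's theorem. Let $a=\rho\,(\log Z)'(0+)$, so that $0\leqslant a\leqslant(p+GR)/\chi$. For $|\theta|\leqslant1/2$, a change of variables and concavity give
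\[
\E_\nu J_\theta\leqslant e^{|\theta|G\rho}\,\frac{Z(\theta\rho)}{Z(0)}\leqslant e^{|\theta|G\rho+\theta a}.
\]
Take $\theta=e^\xi-1$ with $|\xi|\leqslant1/3$. By \eqref{eq:jac}, $\E_\nu e^{\xi(E-a)}\leqslant\exp(a\xi^2+2|\xi|G\rho)$. Set $b=1+\sqrt a+G\rho$ and $X=|E-a|/(3b)$. The choices $\xi=\pm1/(3b)$ yield
\begin{equation}\label{eq:conc}
\E_\nu e^X\leqslant6.
\end{equation}

\medskip\noindent\textbf{Step 3. Normal transport.}
Let $\theta=t/\rho\leqslant1/(12qb)$. Then $\nu_t$ is the image of $u\nu$ under $T_\theta$, where
\[
u=e^Y/\E_\nu e^Y,\qquad Y=\log J_\theta-\theta a+f-f\circ T_\theta.
\]
By \eqref{eq:jac},
\[
|Y|\leqslant\theta|E-a|+\theta^2E+\theta G\rho\leqslant2\theta(|E-a|+b)\leqslant6\theta b\,(X+1)\leqslant\frac{X+1}{2q}.
\]
Using $|e^Y-1|\leqslant|Y|e^{|Y|}$ and \eqref{eq:conc}, we get $\|e^Y-1\|_{L^q(\nu)}\leqslant C_q\theta b$. Jensen's inequality gives $\E_\nu e^Y\geqslant c$, so $\|u-1\|_{L^q(\nu)}\leqslant C_q\theta b$. By Lemma~\ref{lem:weight},
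\[
\W_q(\nu_t,\nu)\leqslant t+C_qRbt/\rho.
\]
For $t>\rho/(12qb)$, the same bound follows from $\W_q(\nu_t,\nu)\leqslant2R+t$. Finally, since $\chi\leqslant p$,
\[
rb/\rho\leqslant\chi+\sqrt{\chi(p+GR)}+GR\leqslant C(\sqrt{p\chi}+GR).
\]
This proves \eqref{eq:speed}.\qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

Let $h$ be the support function of $\K$. The convex function $d_{\mathsf G}/2$ has conjugate $H=h+h^2/(2r^2)$. We bound the Hessian of $H$ from below almost everywhere. For a convex function this implies strong convexity, and hence smoothness of the conjugate.

Let $y\neq0$ be a point of twice differentiability, let $x=\nabla h(y)\in\K$, and let $P_y$ be the orthogonal projection onto $y^\perp$. Since $h-\rho|\cdot|$ is convex and $x\cdot y=h(y)\geqslant r|y|$,
\[
\nabla^2H(y)\succcurlyeq\frac{xx^\top}{r^2}+\Big(\frac\rho{|y|}+\frac\rho r\Big)P_y.
\]
The component of a vector $v$ along $y$ has length at most $(|x\cdot v|+R|P_yv|)/r$. Therefore
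\begin{equation}\label{eq:split}
|v|^2\leqslant2(x\cdot v)^2/r^2+3(R/r)^2|P_yv|^2,
\end{equation}
and (a) follows.

For (b), let $\tilde d/2$ be the conjugate of $\tilde H=H+\frac12(|y|-\rho)_+^2$. The added term has Hessian at least $(1-\rho/|y|)_+P_y$. Thus $\nabla^2\tilde H\succcurlyeq xx^\top/r^2+P_y$, and \eqref{eq:split} gives the smoothness constant. From $H\leqslant\tilde H\leqslant h+\frac12(1+R^2/r^2)|y|^2$ we obtain
\[
\frac{\dist(\cdot,\K)^2}{1+R^2/r^2}\leqslant\tilde d\leqslant d_{\mathsf G}.
\]
Moreover, $\tilde d=d_{\mathsf G}$ wherever $|\nabla d_{\mathsf G}|/2\leqslant\rho$, and in particular on $(1+\rho/r)\K$. It follows that $\int|x|^q\dd|\tilde\nu^\lambda-\nu^\lambda_{\mathsf G}|$ decays exponentially in $\lambda^{-2}$. Leaving the common mass in place gives $\W_q(\tilde\nu^\lambda,\nu^\lambda_{\mathsf G})=o(\lambda)$. Theorem~\ref{thm:upper} completes the proof.\qed

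\subsection{Proof of Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
The function $Z$ is increasing, and it is log-concave by Pr\'ekopa's theorem. For $t\leqslant r$, the inclusion $\K_t\subset(1+t/r)\K$ gives $Z(t)\leqslant(1+t/r)^pe^{GRt/r}Z(0)$. So the right derivative of $\log Z$ is at most $a=(p+GR)/r$ at zero, and hence everywhere.

Since $Z(t)e^{-at}$ is nonincreasing, $\tau$ is stochastically dominated by the law with density proportional to $te^{at-t^2/(2\lambda^2)}$ on $(0,\infty)$. With $Y\sim\mathcal N(a\lambda^2,\lambda^2)$, this gives $\E\tau^q\leqslant\E Y_+^{q+1}/\E Y_+$. The numerator is at most $C_q\Delta^{q+1}$ and the denominator is at least $c\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
We follow the argument of \cite{Pey18,Led17}. A log-concave probability measure whose support has diameter $D$ has Cheeger constant at least $2/D$ \cite{LS93}. Thus $\int|\psi|\dd\nu\leqslant R\int|\nabla\psi|\dd\nu$ for every Lipschitz $\psi$ with median zero. Let $q'=q/(q-1)\leqslant2$. Applying this to $\operatorname{sign}(\psi)|\psi|^{q'}$ and using H\"older's inequality gives $\|\psi\|_{q'}\leqslant2R\|\nabla\psi\|_{q'}$, with norms taken under $\nu$. Hence every Lipschitz $\psi$ satisfies
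\[
\int\psi\,(u-1)\dd\nu\leqslant A\,\|\nabla\psi\|_{q'},\qquad A=2R\|u-1\|_q.
\]

For a bounded Lipschitz $\psi_0$, let $\psi_t(x)=\inf_y\{\psi_0(y)+|x-y|^q/(qt^{q-1})\}$. By the Hopf--Lax formula, $\partial_t\psi_t=-|\nabla\psi_t|^{q'}/q'$ almost everywhere. Put $u_t=(1-t)^q+(1-(1-t)^q)u\geqslant(1-t)^q$. By Young's inequality,
\[
\frac{\mathrm d}{\mathrm dt}\int\psi_tu_t\dd\nu\leqslant q(1-t)^{q-1}A\|\nabla\psi_t\|_{q'}-\frac{(1-t)^q}{q'}\|\nabla\psi_t\|_{q'}^{q'}\leqslant\frac{(qA)^q}q.
\]
Integrating over $[0,1]$ and using Kantorovich duality gives $\W_q(u\nu,\nu)\leqslant qA$.
\end{proof}

\section{Proofs of Sections~\ref{sec:all}--\ref{sec:bregman}}

Throughout this section $GR\leqslant1$. Let $\bar f$ be the composition of $f$ with the Euclidean projection onto $2R\B$. Then $|\bar f|\leqslant2$, and $\bar f$ is $1/R$-Lipschitz. Multiplying a test function by $e^{\bar f}$ cancels the weight $e^{-f}$ on $2R\B$.

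\subsection{Proof of Theorem~\ref{thm:all}}

Put $\ell=\lambda/R$ and $\delta=\min\{1,\ell+p\ell^2/4\}$. Write $x=uz$ with $u=g(x)$ and $z\in\partial\K$. Under $\nu^\lambda$, the conditional density of $u$ given $z$ is proportional to
\[
w(u)=u^{p-1}\exp\big(f(z)-f(uz)-d(uz)/(2\lambda^2)\big).
\]
We have $w(1)=1$ and $\int_0^1w\leqslant e/p$. By \eqref{eq:norm}, for almost every $u\in[1,2]$,
\[
(\log w)'(u)\geqslant\frac{p-1}2-1-\frac{u-1}{\ell^2}\geqslant\frac p4-\frac{u-1}{\ell^2}.
\]
On $[1,1+\delta]$, the right-hand side is negative only on an interval of length at most $\ell$, where it is at least $-1/\ell$. Hence $w(u')\geqslant w(u)/e$ whenever $1\leqslant u\leqslant u'\leqslant1+\delta$. Writing $\alpha=\nu^\lambda(g>1)$, we deduce
\[
\alpha\geqslant c\min\{1,p\delta\},\qquad\nu^\lambda(g>1+\delta/2)\geqslant\alpha/4.
\]

The $1$-Lipschitz test function $r(g-1)_+$ gives $\W_1(\nu,\nu^\lambda)\geqslant r\delta\alpha/8$. Next, consider
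\[
\varphi=e^{\bar f}\Big(\min\{g,1\}-\frac p{p+1}\Big).
\]
This function is $C/r$-Lipschitz. It satisfies $\int_\K\varphi e^{-f}=0$, and $\varphi\geqslant c/p$ outside $\K$. So $\W_1(\nu,\nu^\lambda)\geqslant cr\alpha/p$. The two bounds together give
\[
\W_1(\nu,\nu^\lambda)\geqslant cr(\delta+1/p)\min\{1,p\delta\}\geqslant cr\delta,
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:euclid}}

The statement is invariant under a joint rescaling of space and $\lambda$. Set $b_0=1/12000$, and choose units so that $r=b_0/32000$. Let $C_0=8/r$, so that $L=R/8\geqslant1$. Define
\[
N=p-1,\qquad k=\max\{2,\lfloor b_0N/\chi\rfloor\},\qquad b=k/N.
\]
For large $p$, we have $b_0/(2\chi)\leqslant b\leqslant b_0$ and $k\leqslant2p/\chi$.

\medskip\noindent\textbf{Step 1. A set whose surface-to-volume ratio drops quickly.}
Let
\[
A=\{(y',y'')\in\R^k\times\R^{N-k}:|y'|+|y''|\leqslant1\},\qquad F(z)=\log\Vol(A+z\B).
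\]
The function $F$ is concave by the Brunn--Minkowski inequality. Since $\B/\sqrt2\subset A\subset\B$, we have $0\leqslant F'\leqslant\sqrt2N$. We claim that
\begin{equation}\label{eq:drop}
F'\geqslant1.38N\ \text{ on }[0,b/2000],\qquad F'\leqslant1.3N\ \text{ on }[6b,\infty).
\end{equation}

The set $A+z\B$ lies in $\{\frac34|y'|+|y''|\leqslant1+\frac54z\}$, which has volume $(\frac43)^k(1+\frac54z)^N\Vol(A)$. Hence $zF'(z)\leqslant F(z)-F(0)\leqslant0.3k+1.25Nz$. This proves the second inequality.

For the first, note that $A+z\B$ contains every point of $(1+\sqrt2z)A$ with $|y'|,|y''|\geqslant z/\sqrt2$. Indeed, shortening both components by $z/\sqrt2$ moves such a point into $A$. Under the uniform law on $A$, the variable $|y'|$ is distributed as the $k$-th smallest of $N$ independent uniform variables on $[0,1]$. By Markov's inequality for the second factorial moment,
\[
\PP(|y'|\leqslant z)=\PP(\mathrm{Bin}(N,z)\geqslant k)\leqslant\frac{N^2z^2}{k(k-1)}\leqslant\frac{2z^2}{b^2}.
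\]
The same bound holds for $|y''|$, because $N-k\geqslant k$. At $z=b/1000$ we obtain
\[
F(z)-F(0)\geqslant N\log(1+\sqrt2z)+\log(1-4z^2/b^2)\geqslant1.4Nz.
\]
By concavity, the left-hand side is at most $\frac z2(\sqrt2N+F'(z/2))$. This proves \eqref{eq:drop}.

\medskip\noindent\textbf{Step 2. Choice of the rounding radius.}
Put $z_0=b/4000$ and $\omega=z_0/(8\sqrt k)$. The function $\psi(z)=F(z+\omega)-F(z)$ is nonincreasing. Let $z_1$ maximize $\psi(z)+N\omega z/(100b)$ over $[z_0,7b]$. By \eqref{eq:drop}, this expression is at least $1.38N\omega$ at $z_0$ and at most $1.37N\omega$ on $[6b,7b]$. So $z_1<6b$.

Let $0\leqslant z\leqslant z_1$, $z'\geqslant z_1+\omega$ and $t\geqslant0$. Then
\begin{equation}\label{eq:gap}
[F(z+t)-F(z)]-[F(z'+t)-F(z')]\geqslant\psi(z_1)-\psi(z_1+t)\geqslant\frac{N\omega}{100}\min\Big\{\frac tb,1\Big\}.
\end{equation}
The first inequality follows from concavity. The second follows from the choice of $z_1$ when $t\leqslant b$, and then from monotonicity when $t>b$.

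\medskip\noindent\textbf{Step 3. Construction of the body.}
By Steiner's formula, $\Vol(\alpha A+\beta\B)=\sum_jv_j\alpha^{N-j}\beta^j$ with $v_j\geqslant0$. The mean of $j$ under weights proportional to $v_jz_1^j$ is $\bar\jmath=z_1F'(z_1)\leqslant9k\leqslant N/2$. Define
\[
\gamma=\frac{\omega F'(z_1)}{N-\bar\jmath}\in[0,3\omega],\qquad
\alpha_s=1-\frac{\gamma s}L,\qquad\beta_s=z_1+\frac{\omega s}L,\qquad A_s=\alpha_sA+\beta_s\B
\]
for $|s|\leqslant4L$. Note that $\beta_s\geqslant z_0/2$. The tube $\K^\sharp=\{(s,y):|s|\leqslant4L,\ y\in A_s\}$ is convex.

The choice of $\gamma$ makes the derivative of the concave function $\log\Vol(A_s)$ vanish at $s=0$. By Jensen's inequality and the bound $\log(1+x)\geqslant x-x^2$ for $|x|\leqslant1/2$,
\begin{equation}\label{eq:flat}
0\geqslant\log\frac{\Vol(A_s)}{\Vol(A_0)}\geqslant(N-\bar\jmath)\log\alpha_s+\bar\jmath\log\frac{\beta_s}{z_1}\geqslant-16\Big(N\gamma^2+\frac{\bar\jmath\,\omega^2}{z_1^2}\Big)\geqslant-3.
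\end{equation}

Let $\rho_0=z_0/4\geqslant r/\chi$, and let $\K$ be the union of all closed balls of radius $\rho_0$ contained in $\K^\sharp$. Their centers form a compact convex set, so $(r/\chi)\B$ is a Minkowski summand of $\K$.

We check that $\K$ and $\K^\sharp$ coincide on $\{|s|\leqslant3L\}$. Take a point $(s,\alpha_sa+\beta_se)$ with $a\in A$ and $e\in\B$. It lies in the oblique cylinder
\[
\{(s',y):|y-\alpha_{s'}a-(\beta_{s'}-2\rho_0)e|\leqslant2\rho_0\},
\]
whose part over $|s'|\leqslant4L$ is contained in $\K^\sharp$. The axis of the cylinder has slope at most $4\omega\leqslant1$. Its orthogonal cross-section is thus an ellipsoid with semi-axes between $\sqrt2\rho_0$ and $2\rho_0$, and so with radii of curvature at least $\rho_0$. Such an ellipsoid is a union of balls of radius $\rho_0$, and hence so is the cylinder. Since $2\rho_0\leqslant L$, a ball of this family containing our point lies in $\K^\sharp$.

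In particular, $\frac12\B\subset\K\subset\{|s|\leqslant4L,\ |y|\leqslant2\}\subset R\B$, and Assumption~\ref{asm:K} holds.

\medskip\noindent\textbf{Step 4. Thickening favors one end.}
Let $|s|\leqslant2L$ and $t\leqslant b_0$. Since $A_{s'}\subset A_s+4\omega|s-s'|\B$, the section of $\K_t$ at $s$ lies between $A_s+t\B$ and $A_s+(1+4\omega)t\B$. Write its volume as $e^{D(s,t)}\Vol(A_s)$, and put $z(s)=\beta_s/\alpha_s$. We have $\Vol(A_s+t\B)=\alpha_s^Ne^{F(z(s)+t/\alpha_s)}$ and $|\alpha_s-1|\leqslant12\omega$. As $F'\leqslant\sqrt2N$,
\[
\big|D(s,t)-[F(z(s)+t)-F(z(s))]\big|\leqslant30N\omega t.
\]
For $s\in[-2L,-L]$ and $s'\in[L,2L]$, we have $z(s)\leqslant z_1$ and $z(s')\geqslant z_1+\omega$. Using \eqref{eq:gap} and $t\leqslant b_0\min\{t/b,1\}$, we get
\begin{equation}\label{eq:tilt}
D(s,t)-D(s',t)\geqslant\frac{N\omega}{200}\min\Big\{\frac tb,1\Big\}\geqslant\delta(t):=c\min\{1,\sqrt{p\chi}\,t\}.
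\end{equation}
The last step uses $N\omega=\sqrt k/32000$ and $\sqrt k/b=N/\sqrt k\geqslant c\sqrt{p\chi}$.

\medskip\noindent\textbf{Step 5. Averaging over the mixture.}
Let $\varphi_\pm$ be $e^{\bar f}$ times the tent function of $s$ with height one and support $\pm[L,2L]$. These functions are $C/R$-Lipschitz, and $\nu(\varphi_\pm)\geqslant c$ by \eqref{eq:flat}. Put $a_\pm(t)=\nu_t(\varphi_\pm)/\nu(\varphi_\pm)$, so that $0\leqslant a_\pm\leqslant C$. By \eqref{eq:mix} and \eqref{eq:tilt},
\begin{equation}\label{eq:apm}
|\E a_\pm(\tau)-1|\leqslant C\,\W_1(\nu,\nu^\lambda_{\mathsf E})/R,\qquad a_+(t)\leqslant e^{-\delta(t)}a_-(t)\quad(t\leqslant b_0).
\end{equation}

We next show that $\tau$ is typically of order $\Delta$. The condition $\lambda\leqslant cr/\sqrt p$ makes $\Delta$ smaller than any prescribed constant. Lemma~\ref{lem:tau} gives $\PP(\tau>b_0)\leqslant C\Delta$. For $t\leqslant1$, the divergence theorem for the field $(0,y)$ shows that the surface area of $\K_t$ is at least $N\Vol(\K_t)/3$. Since $|f|\leqslant2$ on $\K_t$, it follows that $(\log Z)'(t)\geqslant cp$. The density of $\tau$ therefore increases on $[0,t_*]$, where $t_*=\max\{\lambda,cp\lambda^2\}\geqslant c\Delta$. Hence $\PP(\tau<\eta t_*)\leqslant\eta$ for all $\eta\in(0,1)$.

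If $\E a_-(\tau)<1/2$, then \eqref{eq:apm} gives $\W_1(\nu,\nu^\lambda_{\mathsf E})\geqslant cR$, and we are done. Otherwise,
\[
\E[a_-(\tau)-a_+(\tau)]\geqslant\big(1-e^{-\delta(\eta t_*)}\big)\Big(\frac12-C\eta-C\Delta\Big)-C\Delta.
\]
Fix a small universal $\eta$. The right-hand side is then at least $c\min\{1,\sqrt{p\chi}\,\Delta\}-C\Delta$. For large $p_0$ and small $\Delta$, the second term is at most half of the first. The theorem now follows from \eqref{eq:apm}.\qed

\subsection{Proof of Theorem~\ref{thm:bregman}}

We again use a tube. Its sections are egg-shaped and become more lopsided along the axis, at nearly constant volume. Let $N=p-1$ and $\epsilon=\eta/\sqrt N$, where $\eta\in(0,1]$ is a small constant chosen below. The constants $c,C$ do not depend on $\eta$, and $p_0$ is chosen last.

\medskip\noindent\textbf{Step 1. Construction of the body.}
On $\Omega=\{(s,y)\in\R\times\R^N:|s|<3,\ |y|<3\}$, set $a=a(s)=\frac12+\epsilon s\in[0.4,0.6]$ and
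\[
\Psi_s(y)=\sum_{i=1}^N\Big(\frac{(y_i)_+^2}{(1+a)^2}+\frac{(y_i)_-^2}{(1-a)^2}\Big),\qquad
V(s)=C_1\epsilon^2s^2+(|s|-1)_+^2.
\]
Let $F(s,y)=\Psi_s(y)+V(s)$. Its gradient is $C$-Lipschitz on $\Omega$. Almost everywhere,
\[
\nabla_y^2F\succcurlyeq c\,\mathbf I_N,\qquad|\partial_s\nabla_yF|\leqslant C\epsilon,\qquad\partial_s^2F\geqslant2C_1\epsilon^2,
\]
and the first two bounds do not involve $C_1$. So $F$ is convex for a large universal $C_1$.

The body $\K=\{x\in\Omega:F(x)\leqslant1\}$ satisfies $\frac13\B\subset\K\subset\{|s|\leqslant2,\ |y|\leqslant1.6\}\subset3\B$. Since $F(0)=0$, convexity gives $|\nabla F|\geqslant1/3$ on $\partial\K$. As $\nabla F$ is Lipschitz, every boundary point lies on a ball of a universal radius $r\leqslant1/3$ contained in $\K$. This is equivalent to $r\B$ being a summand of $\K$ \cite[Theorem~3.2.2]{Sch14}. Thus Assumption~\ref{asm:K} holds with $R=3$ and $\chi=1$.

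Put $v=v(s)=(1-V(s))_+^{1/2}$. Summing over orthants shows that the section of $\K$ at $s$ has volume $v^N\Vol(\B)$. Under the uniform law on $\K$, the variable $s$ therefore has an even density proportional to $v^N$. This density lies between two positive constants on $[-1,1]$. Expectations over $s$ below refer to it.

\medskip\noindent\textbf{Step 2. First variation.}
Let $\Sigma=Q^{-1}$ and $h(u)=(u^\top\Sigma u)^{1/2}$, the support function of $Q^{-1/2}\B$. Let $\mu$ be the surface measure on $\partial\K$ weighted by $h(n)/\Vol(\K)$, where $n$ is the outer unit normal. Since $\partial\K$ is $C^1$, the layer $\K_t\setminus\K$ has normal thickness $th(n)+o(t)$, uniformly on $\partial\K$.

Let $\varphi$ be $C$-Lipschitz on $\K$ with $\int_\K\varphi=0$. Extend it to a $C$-Lipschitz function on $\R^p$ that is bounded by $C$. Then $\nu(\varphi e^{\bar f})=0$, while \eqref{eq:mix} and dominated convergence give
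\[
\lim_{\lambda\to0}\frac{\nu_Q^\lambda(\varphi e^{\bar f})}\lambda=\sqrt{\frac\pi2}\,\frac{\Vol(\K)}{Z(0)}\int\varphi\dd\mu.
\]
Write $\beta=h(1,0)$, let $\Sigma'$ be the $y$-block of $\Sigma$, and put $T=\tr\Sigma'$. Then $\tr\Sigma=\beta^2+T$. It suffices to find such a $\varphi$ with
\begin{equation}\label{eq:goal}
\int\varphi\dd\mu\geqslant c'(\beta+\sqrt T)
\end{equation}
for some $c'>0$ independent of $p$ and $Q$.

\medskip\noindent\textbf{Step 3. A product representation.}
Given $s$, let $Y$ have density proportional to $e^{-\Psi_s/2}$. Put
\[
U=\Psi_s(Y),\qquad X_s=\tfrac12\nabla\Psi_s(Y),\qquad\Xi_s=X_s/\sqrt U.
\]
By homogeneity, $U$ is chi-squared with $N$ degrees of freedom and is independent of $Y/\sqrt U$, and hence of $\Xi_s$. The coordinates of $X_s$ are i.i.d. Each of them satisfies, for $x\geqslant0$,
\[
\PP(\pm X_{s,i}>x)=(1\pm a)\,\bar\Phi((1\pm a)x),
\]
where $\bar\Phi$ is the standard Gaussian tail. They have mean zero and variance $J=1/(1-a^2)$. Couple them for different values of $a$ through their quantile functions. Differentiating the tails shows that $\dot X=\partial_aX_s$ satisfies $|\dot X_i|\leqslant C(1+|X_{s,i}|)$. Its coordinates are i.i.d. and centered.

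We abbreviate $h(0,u)$ to $h(u)$ for $u\in\R^N$. Expanding in an eigenbasis of $\Sigma'$ gives the first two bounds below. Expanding in the standard basis gives the third:
\begin{equation}\label{eq:mom}
\|h(X_s)\|_{L^6}\leqslant C\sqrt T,\qquad\|h(\dot X)\|_{L^2}\leqslant C\sqrt T,\qquad\Var\big(h(X_s)^2\big)\asymp\|\Sigma'\|_F^2.
\end{equation}

Let $w(s)=\operatorname{sign}(s)(|s|-1)_+$. At the boundary point $(s,vY/\sqrt U)$, we have $\frac12\nabla F=(w+\zeta,\,v\Xi_s)$, where
\[
\zeta=C_1\epsilon^2s+v^2\,\frac{(\partial_s\Psi_s)(Y)}{2U}.
\]
Here $(\partial_s\Psi_s)(Y)$ is a sum of $N$ centered i.i.d. terms of variance $O(\epsilon^2)$, and its ratio to $U$ is independent of $U$. Hence $\E[|\zeta|\mid s]\leqslant C\eta/N$. The coarea formula gives
\begin{equation}\label{eq:coarea}
\int\varphi\dd\mu=\E\Big[\frac N{v^2}\,\varphi\big(s,vY/\sqrt U\big)\,h(w+\zeta,v\Xi_s)\Big].
\end{equation}
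If $\varphi$ depends only on $s$, this equals $\E[\varphi(s)\Gamma(s)]$, where $\Gamma(s)=Nv^{-2}\E[h(w+\zeta,v\Xi_s)\mid s]$.

Define $H(s)=N\,\E h(\Xi_s)=c_N\,\E h(X_s)$, where $c_N=N/\E\sqrt U\asymp\sqrt N$. By \eqref{eq:mom} and the bound on $\zeta$,
\begin{equation}\label{eq:H}
H\leqslant C\sqrt{NT},\qquad|H'|\leqslant C\eta\sqrt T,\qquad|\Gamma-H|\leqslant C\eta\big(\beta+\sqrt{T/N}\big)\ \text{ on }[-1,1].
\end{equation}

\medskip\noindent\textbf{Step 4. Choice of the test function.}
We distinguish three cases. The small universal constants $c_0,c_1$ are fixed in the first case, and $\eta$ is chosen after them.

\smallskip\noindent\emph{Case 1: $\beta\leqslant c_1\sqrt T$ and $\|\Sigma'\|\leqslant c_0T$.}
We have $\partial_a\E h(X_s)=\E[X_s^\top\Sigma'\dot X/h(X_s)]$ and $\E[X_s^\top\Sigma'\dot X]=T\,\partial_aJ/2$. Replacing the denominator $h(X_s)$ by $\sqrt{JT}$ changes the first expectation by at most
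\[
\E\Big[h(\dot X)\Big|1-\frac{h(X_s)}{\sqrt{JT}}\Big|\Big]\leqslant C\sqrt T\,\frac{\|\Sigma'\|_F}T\leqslant C\sqrt{c_0T}.
\]
Here we used $|1-\sqrt x|\leqslant|1-x|$ and \eqref{eq:mom}. Since $\partial_aJ\geqslant1$, a small $c_0$ ensures $H'\geqslant c\eta\sqrt T$.

Take $\varphi=\sin(\pi s)\mathbf 1_{|s|\leqslant1}$, which has mean zero by symmetry. Pairing $s$ with $-s$ and using \eqref{eq:H},
\[
\int\varphi\dd\mu\geqslant\eta\big(c\sqrt T-C\beta-C\sqrt{T/N}\big).
\]
This gives \eqref{eq:goal} when $c_1$ is small and $N$ is large.

\smallskip\noindent\emph{Case 2: $\beta\leqslant c_1\sqrt T$ and $\|\Sigma'\|>c_0T$.}
Let $\bar h=\E h(X_s)$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality,
\[
c\,c_0^2T^2\leqslant\E\big(h(X_s)^2-\bar h^2\big)^2\leqslant CT^{3/2}\sqrt{\Var h(X_s)}.
\]
By independence, $\Var h(X_s)=N\Var h(\Xi_s)+\Var(\sqrt U)\,(\E h(\Xi_s))^2$. The last term is at most $CT/N$. So $N\Var h(\Xi_s)\geqslant cT$ for large $N$.

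The mean of $h(\frac12\nabla_yF)$ over the section at $s$ is $\bar m(s)=vH(s)/(N+1)\leqslant v\,\E h(\Xi_s)$. Therefore
\[
\varphi=(1-|s|)_+\,\frac{h(\frac12\nabla_yF)-\bar m(s)}{\|\Sigma'\|^{1/2}}
\]
has mean zero. It is bounded by $C$ and is $C$-Lipschitz on $\K$. Deleting $\zeta$ in \eqref{eq:coarea} costs at most $C\eta\beta$, so
\[
\int\varphi\dd\mu\geqslant\frac{\E\big[(1-|s|)_+\,N\Var(h(\Xi_s)\mid s)\big]}{\|\Sigma'\|^{1/2}}-C\eta\beta\geqslant(c-C\eta)\sqrt T.
\]
This gives \eqref{eq:goal} for small $\eta$.

\smallskip\noindent\emph{Case 3: $\beta>c_1\sqrt T$.}
Here the two ends of the tube gain mass. On $[-1,1]$, \eqref{eq:H} gives $|\Gamma-H(0)|\leqslant C\eta\beta$. To treat $|s|>1$, note that
\[
\E h\big(\Xi_s-X_s/\sqrt N\big)=\E h(\Xi_s)\,\E\big|1-\sqrt{U/N}\big|\leqslant C\sqrt T/N,
\qquad\E h(X_s-X_0)\leqslant C\epsilon\sqrt T.
\]
Hence $N\,\E h(\Xi_s-\Xi_0)\leqslant C\sqrt T$. The triangle inequality gives $h(u,\xi)+h(-u,\xi)\geqslant2\max\{h(\xi),\beta|u|\}$ for $u\in\R$ and $\xi\in\R^N$. Since $v\leqslant1$ is even and $w$ is odd,
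\[
\frac{\Gamma(s)+\Gamma(-s)}2\geqslant\max\{H(0),\,N\beta|w(s)|\}-\frac{C\beta}{v^2}.
\]

Take $\varphi=\min\{|s|,1\}-\E\min\{|s|,1\}$. On $\{|s|>1\}$ it equals a constant that is at least $c$. The form of the density of $s$ gives $\E[v^{-2}\mathbf 1_{|s|>1}]\leqslant C/\sqrt N$. Consequently,
\[
\int\varphi\dd\mu=\E\big[\varphi\,(\Gamma-H(0))\big]\geqslant c\,\E\big(N\beta|w|-H(0)\big)_+-C(\eta+N^{-1/2})\beta.
\]
By \eqref{eq:H}, $H(0)\leqslant C_2\sqrt N\beta$ for a universal $C_2$. For large $N$, the event $\sqrt N|w|\in[C_2+1,C_2+2]$ has probability at least $c/\sqrt N$. On this event, $N\beta|w|-H(0)\geqslant\sqrt N\beta$. Thus $\int\varphi\dd\mu\geqslant(c-C\eta-CN^{-1/2})\beta$, which gives \eqref{eq:goal} for small $\eta$ and large $N$.\qed

\section{Proofs of Section~\ref{sec:algo}}

\subsection{Proof of Corollary~\ref{cor}}

For $\delta>0$, the smallest value of $\lambda^{-2}$ with $\lambda+p\lambda^2\leqslant\delta$ is of order $\delta^{-2}+p/\delta$. Theorem~\ref{thm:upper} gives the upper bounds in (a), with $\delta\asymp\varepsilon$ and $\delta\asymp\varepsilon/\sqrt{p\chi}$ respectively.

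Conversely, suppose the error is at most $\varepsilon$. Theorem~\ref{thm:all} forces $\lambda+p\lambda^2\lesssim\varepsilon$, which is the lower bound on $\Lambda_{\mathsf G}$. For small $\varepsilon$, it also places $\lambda$ in the range of Theorem~\ref{thm:euclid}. That theorem then forces $\sqrt{p\chi}\,(\lambda+p\lambda^2)\lesssim\varepsilon$ for the Euclidean penalty.

For (b), we use Theorem~2 of \cite{YKD24} in the form applied in \cite{YZY}. Let the potential of $\nu^\lambda$ be $m$-strongly convex and $M^\lambda$-smooth, and put $\kappa=M^\lambda/m$. Start at its minimizer with velocity drawn from $\mathcal N(0,\gamma\mathbf I_p)$. If $\gamma\geqslant5M^\lambda$ and $\gamma h\leqslant0.1\kappa^{-1/6}$, then
\[
\W_2(\nu_n,\nu^\lambda)\leqslant\big(1.6e^{-mnh}+0.2(\gamma h)^3\sqrt\kappa+10(\gamma h)^{3/2}\big)\sqrt{p/m}.
\]
Here $m=1/(2R^2)$. By (a) and Proposition~\ref{prop:smooth}, we can make the approximation error at most $\varepsilon/2$ with $M^\lambda\asymp\varepsilon^{-2}+p/\varepsilon\lesssim p/\varepsilon^2$. Take $\gamma=5M^\lambda$, and let $\gamma h$ be a small constant times $(\varepsilon^2/p)^{1/3}$. The step size condition holds, and the sampling error is at most $\varepsilon/2$ once
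\[
n\asymp h^{-1}\log(p/\varepsilon)\asymp(\varepsilon^{-2}+p/\varepsilon)\,p^{1/3}\varepsilon^{-2/3}\log(p/\varepsilon).
\]
The claim follows from \eqref{eq:decomp}.\qed

\end{document}
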